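# A 1.352-Approximation for $k$-MSTs and $k$-Steiner Trees via Lagrangean Relaxation and Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time 1.352-approximation algorithm for the $k$-MST and $k$-Steiner tree problems in undirected graphs with non-negative edge costs. The best published guarantee with a complete proof is 1.94281. We solve the Lagrangean relaxation one distance scale at a time, rounding a packing LP with random clocks. We then meet the quota exactly, at an arbitrarily small loss, by walking between the solutions for two nearby multipliers. The exponent of the running time is a very large constant.

## 1 Introduction

An instance of the *$k$-Steiner tree problem* consists of an undirected graph with non-negative rational edge costs, a root $r$, a set of terminals, and an integer $k$. The task is to find a cheapest tree containing $r$ and at least $k$ terminals. We write $OPT$ for its cost. The *$k$-MST problem* is the case in which every vertex is a terminal.

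Ravi et al. [15] obtained a performance guarantee of $O(\sqrt k)$ for the $k$-MST problem, and Awerbuch et al. [2] a polylogarithmic one. The first constant is due to Blum, Ravi and Vempala [3]. Garg [8] reached 5 and then 3. Chudak, Roughgarden and Williamson [5] recast his 5-approximation as a Lagrangean relaxation around the prize-collecting algorithm of Goemans and Williamson [11], and extended it to $k$-Steiner trees. Arora and Karakostas [1] then obtained $2+\epsilon$, and Garg [9] obtained 2. Recently Gholami et al. [10] proved a guarantee of 1.94281 and sketched a refinement to 1.93135.

Much better guarantees are known when all terminals must be spanned. Byrka et al. [4] obtained $\ln 4+\epsilon$. Li et al. [14] recently obtained $1+1/e+\epsilon\approx1.368$ by a short analysis, and 1.288 by a longer one. We close most of the gap between the two problems.

**Theorem 1.1** *There is a randomized polynomial-time algorithm for the $k$-Steiner tree problem, and hence for the $k$-MST problem, that always returns a feasible tree. With high probability its cost is at most $1.352\cdot OPT$.*

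Several ingredients come from earlier work. From Li et al. [14] we take the separation of distance scales, the LP over small groups of terminals, its rounding by clocks, and the use of different bounds at different times. Gholami et al. [10] absorb small scales into modified distances, as our gadgets do. The leaders of Section 2 are related to the witness trees of [4]. We guess a skeleton of the optimum as in [1]. Walks between two Lagrangean solutions appear in [9, 10] and, for the $k$-median problem, in [6].

Three difficulties are new relative to [14]. A terminal whose clock has rung may never be bought, so others cannot rely on connecting to it. Prizes at small scales may pay for edges at large scales. Finally, the quota must be met without the constant-factor loss of the reductions in [5, 10].

Sections 2, 3 and 4 treat these difficulties in turn. Section 5 assembles the algorithm, Section 6 gives extensions, and Section 7 lists open questions.

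## 2 A Prize-Collecting Inequality for Trees

Apart from $\alpha=1.35181$, the notation of this section is local to it.

Let $T$ be a tree of total length $c$, with a *top* node and with terminals carrying prizes $\pi_v\ge0$. Let $U$ be a set of *uncovered* terminals; the others are *covered*. The *profit* of a subforest is the prize of its uncovered terminals minus its length. A subforest is *anchored* if each component contains a covered terminal. Let $F=F(U)$ be the best profit of an anchored forest when the top also counts as an anchor.

Random variables are *associated* if any two increasing functions of them have non-negative covariance.

**Theorem 2.1** *Let $0<q_0<1$. For each $q\in[q_0,1]$, let $x_v$ be associated 0/1 variables of mean $q$, and let $U_q$ be a random set containing every terminal $v$ with $x_v=1$. Then*
$$\int_{q_0}^1 \mathbb E\,F(U_q)\,\frac{dq}{q}\ \ge\ (1-q_0)\,\pi(T)-\alpha c .$$

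Delete non-terminal leaves and insert edges of length zero as needed. Then $T$ is built from single terminals by two operations: putting an *edge* of length $\ell$ above the top, and *joining* two trees $T_1,T_2$ at their tops. The *margin* of a tree is $m=\pi(T)-c$. Deleting a pendant part of negative margin only strengthens the claim, so we assume that every tree in the construction has $m\ge0$.

Let $N$ be the best profit of an anchored forest. Let $K$ be the best profit of an anchored forest containing the top, or $-\infty$ if there is none. Then
$$F\ge N\ge K,\qquad N\ge F-m. \tag{1}$$
The last inequality holds because all pendant parts have non-negative margin, so a subtree containing the top has profit at most $m$. An edge lowers $F$ and $K$ by at most $\ell$ and does not lower $N$. At a join,
$$F\ge F_1+F_2,\qquad N\ge N_1+N_2,\qquad K\ge\max(K_1+F_2,\ F_1+K_2).$$

We define a *depth* $D$ and a number $\delta$, both zero for a single terminal. An edge adds $\ell$ to $D$ and leaves $\delta$ unchanged. At a join, number the trees so that $D_1\le D_2$, and put
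$$t_1=\min(m_1,D_2),\quad t_2=\min(m_2,D_1),\quad s=(t_1-D_1)^+,\quad D=D_2-s .$$
Thus $D\ge\max(D_1,D_2-t_1)$. Call $T_2$ *poor* if $m_2<D_1$. Put $\delta=\delta_1+s$ if $T_2$ is poor, and $\delta=\delta_1+\delta_2+s$ otherwise. Finally let $w=c-D$. An edge leaves $w$ unchanged, and a join gives $w=w_1+w_2+D_1+s$.

For a given $U$, we say that $T$ *supports* $(z,X,G)$, where $X,G\ge0$, if
$$\text{(up)}\quad F\ge z+X\qquad\text{or}\qquad\text{(down)}\quad N\ge z\ \text{ and }\ K\ge z-G.$$
Either alternative gives $F\ge z$. We call $X$ the *credit* and $G$ the *gap*.

Consider a join in which $T_i$ is down with gap $G_i\le D_i$, and the other tree $T_j$ supports $z_j$ with credit at least $t_j$. Then
$$N\ge z_1+z_2,\qquad K\ge z_1+z_2-G_i,\qquad K\ge z_1+z_2-(G_i-t_j)^+\ \text{ if $T_j$ is up}. \tag{2}$$
The bounds on $K$ are immediate. If $T_j$ is down, or is up with $t_j=m_j$, then $N_j\ge z_j$ by (1). Otherwise $t_j=D_i$, and we use $N\ge K$.

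Set $a=0.162$, $q^*=0.432$, and
$$b=\int_{q^*}^1\frac{1-q}{q}\,dq=0.2713\ldots,\qquad h=\int_{q^*}^1(1-q)\,dq=0.161312,\qquad\kappa=b/2.$$
Note that $\max(\kappa,h)\le a\le b$. Define $W=0$ for a single terminal and $W=W_1+W_2$ at a join, and let an edge replace $W$ by $\min(W+b\ell,\,hw)$. Then $W\le hw$ always.

**Lemma 2.2** *For every $X\in[0,m]$ there are weights $\mu_v\ge0$ of total $m-X-E$, where $E\ge0$, such that $T$ supports $(\mu(U),X,D)$ for every $U$. Moreover,*
$$\sigma:=a(w-\delta-E)+b\delta\ \ge\ \min\{W+\kappa(X-D),\ hw\}. \tag{3}$$

*Proof.* We use induction. For a single terminal take $\mu_v=\pi_v-X$. For an edge use the weights for credit $X+\ell$; then (3) is preserved because $b=2\kappa$. Observe that $X=m$ forces $E=0$, and hence $\sigma\ge hw$.

At a join we combine the weights for credits $X_1$ and $X_2$. If $X\le t_1+t_2$, take $X_1=\min(X,t_1)$ and $X_2=t_2$. Otherwise take $X_i\in[t_i,m_i]$ with sum $X$, as specified below. In both cases $E=E_1+E_2+X_1+X_2-X$.

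If $T_1$ is down, then $T$ is down by (2). If $T_1$ is up, and either $X_1=X$ or $T_2$ is up, then $T$ is up. In the remaining case $T_1$ is up with $X_1\ge t_1$ and $T_2$ is down, so $T$ is down by (2).

It remains to prove (3). If $T_2$ is poor, then $X_2=m_2$, and we read $\sigma_2$ as $aw_2\ge hw_2$. With this convention,
$$\sigma=\sigma_1+\sigma_2+2\kappa s+a(D_1+X-X_1-X_2).$$
The induction hypothesis gives
$$\sigma_1-W_1+\kappa s\ge\kappa(X_1-D_1)\ \text{ if }X_1\le t_1,\qquad \sigma_2-W_2\ge\kappa(D_1-D_2)\ \text{ if }X_2=t_2. \tag{4}$$
For $X\le t_1+t_2$ it follows that $\sigma-W\ge\kappa(X_1-D)+a(X-X_1)\ge\kappa(X-D)$.

For larger $X$, let
$$X_i^*=\max\bigl\{t_i,\ \min\{m_i,\ D_i+(hw_i-W_i)/\kappa\}\bigr\}.$$
If $X\ge X_1^*+X_2^*$, choose both $X_i\ge X_i^*$. Then $\sigma_i\ge hw_i$, so $\sigma\ge hw$. Otherwise choose both $X_i\le X_i^*$. For each $i$, either $X_i=t_i$ and (4) applies, or $\sigma_i-W_i\ge\kappa(X_i-D_i)$. Hence
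$$\sigma-W\ge\kappa(X-D_1-D_2)+\kappa s+aD_1\ge\kappa(X-D).\qquad■$$

The next lemma uses association. Write $p=1-q$.

**Lemma 2.3** *For every $q$ we have $\mathbb E F(U_q)\ge qm-qpw$. For $q\le\frac12$ we have $\mathbb E F(U_q)\ge qm-qp(w-\delta)-q^2\delta$.*

*Proof.* For each $X\in[0,m]$ we construct a *plan*. It consists of a function $\zeta(x)$ and a random pair $(\lambda,G)$ of functions of $x$, drawn independently of $x$. We require the following.

- The *leader* $\lambda$ is either one of the variables $x_v$ or the constant 0.
- $G$ is decreasing, and $0\le G\le(1-\lambda)D$.
- For every $x$ and every $U\supseteq\{v:x_v=1\}$, there is a number $z$, depending on the draw and with mean at least $\zeta(x)$, such that $T$ supports $(z,(1-\lambda)X,G)$.

Put $\nu=(\mathbb E_xG-pD)^+$, which is zero whenever the leader is a variable. The *loss* of a plan is
$$qm-\mathbb E\zeta+q\,\mathbb E\nu-qpX\Pr[\lambda\equiv0].$$
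A plan is *plain* if its leader is always a variable. We construct a plain plan of loss at most $qpw$ and, for $q\le\frac12$, a plan of loss at most $qp(w-\delta)+q^2\delta$. The lemma follows on taking $X=0$.

For a single terminal take $\lambda=x_v$, $G=0$ and $z=\zeta=\pi_vx_v$. For an edge take the plan for credit $X+\ell$, subtract $\lambda\ell$ from $z$, and add $(1-\lambda)\ell$ to $G$. The loss grows by at most $(-q+q^2+qp)\,\ell\Pr[\lambda\equiv0]=0$.

At a join, put $X_1=\min(X,m_1)$, $d=X-X_1$ and $X_2=\max(d,t_2)$. Draw from the plans for these credits independently, using a plain plan for $T_2$ if it is poor. Fix the two draws. We specify $(\lambda,G)$ and a *toll* $\tau(x)$ such that $z$ has mean at least $z_1+z_2-\tau$. Then $\zeta$ is $\zeta_1+\zeta_2$ minus the mean toll. The loss exceeds the sum of the two losses by the mean of
$$\mathbb E_x\tau+q(\mathbb E\nu-\nu_1-\nu_2)+qp\bigl(X_1[\lambda_1\equiv0]+X_2[\lambda_2\equiv0]-X\Pr[\lambda\equiv0]\bigr). \tag{5}$$
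We must bound (5) by $qpD_1+q^2s$, or by $qp(D_1+s)$ for a plain plan. Association gives
$$\mathbb E_x[\lambda_2G_1]\le q(pD_1+\nu_1),\qquad \mathbb E_x[\lambda_1(1-\lambda_2)]\le qp. \tag{6}$$

*Case 1: $d=0$.* Take $\lambda=\lambda_1$, $G=(1-\lambda_2)G_1$, $\tau=\lambda_2G_1$ and $z=z_1+z_2-\tau$. If $T_1$ is up, so is $T$. If $T_1$ is down, so is $T$: use (2) when $\lambda_2=0$, and $N\ge K\ge K_1+F_2$ when $\lambda_2=1$.

If $\lambda_2$ is a variable, then $\nu=0$ and (6) applies. Otherwise $\tau=0$, $\nu\le\nu_1$ and $X_2\le D_1$. Either way (5) is at most $qpD_1$.

*Case 2: $d>0$.* Now $X_1=m_1$. We take $\lambda=\lambda_i$ with probability $p_i$, and $\lambda\equiv0$ otherwise. Regard $T_i$ as up whenever $\lambda_i=1$. There are three situations.

(i) If both trees are up, take $z=z_1+z_2+(1-\lambda_1)m_1+(1-\lambda_2)d-(1-\lambda)X$. Then $T$ is up, and the toll needed is $\lambda_1(m_1-p_1X)+\lambda_2(d-p_2X)$.

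(ii) If $T_1$ is down, take $z=z_1+z_2-(1-\lambda)\lambda_2G_1$. The toll needed is $\lambda_2(1-p_2)G_1$. When $\lambda=0$, $T$ is down with gap $(1-\lambda_2)G_1$.

(iii) If $T_1$ is up and $T_2$ is down, take $z=z_1+z_2-(1-\lambda)\lambda_1t_1$. The toll needed is $\lambda_1(1-p_1)t_1$. When $\lambda=0$, $T$ is down with gap $(G_2-t_1)^+$, by (2) applied to $z_1-\lambda_1t_1$.

In (ii) and (iii), $T$ is up when $\lambda=1$.

*Case 2a: $\lambda_2$ is a variable.* Let $s'=s$, or $s'=0$ for a plain plan. Take $p_1=(m_1-s')/X$, $p_2=d/X$ and $G=(1-\lambda)(1-\lambda_2)D$, so that $\nu=0$. Since $t_1+d\le X$, the toll
$$\tau=\lambda_1s'+\lambda_1(1-\lambda_2)\frac dX(t_1-s')+\lambda_2\frac{m_1}XG_1$$
covers all three situations. The quantity $X\Pr[\lambda\equiv0]$ equals $s'$ if $\lambda_1$ is a variable, and $m_1$ otherwise. By (6), expression (5) is at most $q^2s'+qp\max(t_1-s',D_1)$, as required.

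*Case 2b: $\lambda_2\equiv0$.* Here the plan is not plain and $T_2$ is not poor, so $t_2=D_1$. Take $p_2=0$. If $s=0$, take $G=(1-\lambda)G_2$; by (2), this gap suffices in (ii) as well as (iii). If $s>0$, take $G=(1-\lambda)\bigl(G_1+(G_2-t_1)^+\bigr)$. Then $D=D_1+D_2-t_1$ and $(G_2-t_1)^+\le(1-t_1/D_2)G_2$. Both choices give $\nu\le\nu_1+\nu_2$.

If $d\le D_1$ or $\lambda_1\equiv0$, take $p_1=1$ and $\tau=0$. Then (5) is at most $qpD_1$. Otherwise take $p_1=(m_1-t_1)/X$ and $\tau=\lambda_1t_1$. Then (5) is at most $qt_1-qpt_1=q^2t_1\le qpD_1+q^2s$, because $q\le p$. ■

*Proof of Theorem 2.1.* Apply Lemma 2.2 with $X=0$. For $q\le a$ we use the resulting bound $\mathbb EF\ge q(m-E)$. For $a<q\le q^*$ we use the second bound of Lemma 2.3.

For $q>q^*$, unfold the definition of $W$. It gives pendant subtrees $T_i$ that partition the terminals, with $W=bL+h\sum_iw_i$, where $L$ is the length outside them. Buy all of that length and apply the first bound of Lemma 2.3 to each $T_i$. This gives $\mathbb EF\ge qm-pL-qp\sum_iw_i$.

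Integrated against $dq/q$ over $(0,1]$, the three bounds total
$$m-aE-0.18981\,(w-\delta)-0.08019\,\delta-W.$$
By (3), $aE+W\le a(w-\delta)+b\delta+\kappa D$. Each of $a+0.18981$, $b+0.08019$ and $\kappa$ is at most $\alpha-1$. The total is therefore at least $m-(\alpha-1)(w+D)=\pi(T)-\alpha c$. Each bound is at most $qm$, so omitting $q<q_0$ loses at most $q_0\pi(T)$. ■

## 3 The Lagrangean Subroutine

Fix a small $\epsilon>0$ with $1/\epsilon$ integral, and put $\eta=\epsilon^4$, $M=\eta^{-2}$ and $B=4^M/\eta$. From now on $C$ denotes a constant depending only on $\epsilon$, while $O(\cdot)$ hides absolute constants.

An *instance* $I$ is a connected multigraph with edge costs $c$ and vertex prizes $\pi\ge0$. A *solution* $S$ is a non-empty connected multigraph made of vertices of $I$ and copies of its edges. Its *value* is $\pi(V(S))-c(S)$. Given a scale $\theta$, we construct a coarser instance $I^+$ whose solutions lift to $I$ without loss. Put $\omega=12\theta$.

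### 3.1 Gadgets

A *cell* is a solution together with non-negative *claims* on its vertices, totalling at most $\theta$ and at most its cost. Its *weight* is its cost minus its claims.

A *$u$–$v$ gadget* is a sequence of at most $B+1$ cells in which the first contains $u$, the last contains $v$, and consecutive cells intersect. It has at most $B$ positive claims, and its total claim on any vertex is at most the prize there. Its cost is $5\theta$ plus the weights of its cells.

Let $g(u,v)$ be the least cost of a $u$–$v$ gadget. To compute it in polynomial time, enumerate the claimed and shared vertices of each cell, find optimal Steiner trees on them [7], and choose the claims by linear programming.

Let $\hat I$ be $I$ with one additional edge for every gadget. Parallel edges are kept only implicitly, since every optimization uses a cheapest one.

Let $P$ be a solution of $\hat I$ with $m$ gadget edges. Deleting these edges leaves at most $m+1$ components, the *parts* of $P$. A *realization* of $P$ is a connected union of all its parts and some cells of its gadgets, with at most $2m+B^2$ cells declared *void*. The claims of the other cells must avoid $V(P)$ and total at most the prize of each vertex. Voiding a cell forfeits claims of at most $\theta$.

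To construct a realization, start with one part, and always add every part that meets the current graph. While a part is missing, take a gadget from a present part to a missing one. Add its cells, from the last one that meets the current graph up to the first one from there that meets a missing part. Void these two cells. The cells between them avoid the earlier graph and all parts. At most $2m$ cells become void, so the result has at least the value of $P$.

### 3.2 Territories and covers

A *piece* is a non-empty set $J$ of at most $B$ vertices, and $c(J)$ is the cost of an optimal Steiner tree on it. The piece is *rich* if
$$c(J)\le\theta/\eta,\qquad g(u,v)\le\omega/2\ \text{ for all }u,v\in J,\qquad \pi(J)-\alpha c(J)\ge4\omega.$$
Fix a family of rich pieces. The connected components of this hypergraph are the *territories*.

A *packing* in a territory $Z$ gives weights $y_J\ge0$ to pieces $J\subseteq Z$, rich or not, with $\sum_{J\ni v}y_J\le1$ for all $v$. Write $|y|=\sum_Jy_J$, and define
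$$\Pi(Z)=\max_y\sum_Jy_J\bigl(\pi(J)-\alpha c(J)-4\omega\bigr).$$
Let $\mathrm{lp}(y)$ be the same sum with the *capped* prizes $\min(\pi_v,4\omega)$. Filling up a packing with singletons shows that
$$\Pi(Z)=\max_y\mathrm{lp}(y)+\sum_{v\in Z}(\pi_v-4\omega)^+. \tag{7}$$

A *cover* of $Z$ is a list of *blocks*. A block is a connected subgraph of cost at most $C\theta$ that *owns* between 1 and $B$ of its vertices, all in $Z$. Each block is either *opened* or contains a vertex owned by an earlier block. The *profit* of a set of blocks is the prize of the vertices they own, minus their cost, minus $\omega$ for each opened block. We require every set of blocks to have non-negative profit. The blocks fall into connected *groups*, one for each opened block.

A cover is *finished* if it owns every vertex of $Z$ of prize above $4\omega$, and a vertex of every piece of the family in $Z$. We finish a cover greedily, by opening such single vertices and then untouched rich pieces.

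A *link* is a path of at most two gadget edges, of total cost at most $\omega$. In a finished cover, every vertex of $Z$ has a link to an owned vertex. Owned vertices of intersecting rich pieces are also linked. Hence the groups can be connected with fewer links than there are groups.

A *schedule* for a packing $y$ lets each piece $J$ ring as an independent Poisson process of rate $y_J$ during $[0,\ln 4B]$. When $J$ rings, take its Steiner tree and add a top edge of length $\omega$. Buy a forest attaining $F$, with capped prizes and a fixed tie-breaking rule, where the owned vertices of $J$ count as covered. Each component that reaches uncovered vertices of $J$ becomes a block owning them. The block is opened if it uses the top edge.

Let $x_v=1$ if no piece containing $v$ has rung by time $t$, adding dummy clocks so that each vertex has total rate 1. These variables have mean $e^{-t}$ and are associated by Harris's inequality [12]. A vertex with $x_v=1$ is uncovered. Theorem 2.1 with $q_0=1/(4B)$ therefore gives
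$$\mathbb E[\text{capped profit}]\ \ge\ \mathrm{lp}(y)+\omega|y|. \tag{8}$$

**Lemma 3.1** *For all constants $C_1,\xi>0$ there is a constant $z$ with the following property. Given independent schedules for packings $y$ and $y'$, with probability at least $1-\xi$ we can construct a sequence of schedules from one to the other in which every member has capped profit at least*
$$\min\{\mathrm{lp}(y),\mathrm{lp}(y')\}+C_1d\,\theta-z\theta.$$
*Here $d$ is the largest number of blocks in which its cover differs from that of a neighbor.*

*Proof.* Give every ring a uniform label in $[0,1]$. For a parameter $s$, keep the rings of the first schedule with label above $s$, and those of the second with label at most $s$. This is a schedule for $y_s=(1-s)y+sy'$.

Suppose two schedules differ in $j$ rings and share an independent Poisson remainder. Infect the vertices of these $j$ rings at time zero, and let each common ring that meets an infected vertex infect its whole piece. All other common rings buy the same blocks in both schedules. The infection is dominated by a branching process with constant rate and offspring size, run for constant time. So the number of differing blocks has second moment at most $Cj^2$.

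The Poincaré inequality for Poisson processes [13, Chapter 18] bounds the variance of a functional by the integral, against the intensity, of the mean squared effect of adding one point. Thus the capped profit at $s$ has variance at most $C|y_s|\theta^2$.

Let $Y=|y|+|y'|$; the case $Y=0$ is trivial. Use the parameters $\frac12$, $i^2/Y$ and $1-i^2/Y$, for all integers $i\ge0$ with $i^2\le Y/2$. We have $|y_s|\ge Y\min(s,1-s)$. So neighbors differ in a Poisson number of rings with mean $O(1+\sqrt{|y_s|})$.

Spend half of the surplus $\omega|y_s|+z\theta$ from (8) on the deviation of the profit, and half on $C_1d\theta$. By the two second-moment bounds, the failure probability at the $i$th parameter from either end is at most a constant times $1/(i^2+z)$. The sum over $i$ tends to zero as $z$ grows. ■

When this construction succeeds, we say that the two schedules are *joined*. The constant $C_1$ is fixed in Lemma 4.3.

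Let $y$ maximize $\mathrm{lp}$, with $y=0$ if the maximum is zero. We *accept* a schedule for $y$ if its capped profit is at least $\mathrm{lp}(y)$, and it is joined to a fresh schedule for $y$ with probability at least $1-1/(4B)$.

If $y\ne0$ then $|y|\ge1$. So (8), the variance bound and Cantelli's inequality give the first condition with probability at least some constant $p_0>0$. Take $\xi=p_0/(16B)$. By Markov's inequality, all but a $p_0/2$ fraction of schedules satisfy the second condition even with $1-1/(8B)$. Repeated sampling and testing therefore finds an accepted schedule with high probability. By (7), its finished cover has profit at least $\Pi(Z)$.

### 3.3 Layers

A *layer* on $I$ consists of a family of rich pieces and, for each territory, an accepted schedule and a finishing of its cover. A *standard* layer uses all rich pieces.

The instance $I^+$ has a vertex of prize $\Pi(Z)$ for each territory $Z$, and a vertex of prize zero for each vertex outside the territories. Each gadget gives an edge between the images of its ends, costing $2\omega$ more than the gadget.

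A *draft* of a solution $S$ of $I^+$ is a solution of $\hat I$ with two ingredients. The first consists of the vertices of $S$ outside the territories, the covers of the territories in $S$, and the gadget edges underlying $S$. The second is a set of links between vertices of this graph that connect it. We allow one link for each group and two for each edge of $S$.

A draft always exists and has at least the value of $S$. To *lift* $S$ is to construct a draft and then a realization of it.

Write $I\preceq I'$ if some map of the vertices of $I$ onto those of $I'$ carries each edge to an edge of the same cost, and each vertex of $I'$ has at least the total prize of its preimages. The relation is *simple* if the map identifies at most one set of vertices, of size at most $B$.

Such a map sends gadgets to gadgets and rich pieces to rich pieces. If a layer on $I'$ includes the images of the family of a layer on $I$, then
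$$I^+\preceq I'^+. \tag{9}$$
Indeed, map the optimal packings of the old territories to $I'$. Where the load on a vertex exceeds 1, remove that vertex from a suitable fraction of its pieces. No prize is lost.

### 3.4 Comparison with an optimal tree

Let $T$ be a tree with lengths and node prizes. It is *embedded* in $I$ if its nodes are mapped to vertices so that distances do not increase and no vertex receives more than its own prize. Let $n(T)$ count the nodes of positive prize. Put $\mathrm{val}(T)=\pi(T)-\alpha\,\mathrm{len}(T)$ and
$$\psi_T(t)=\max_F\ \bigl\{\mathrm{val}(F)-t\cdot(\text{number of components of }F)\bigr\},$$
where $F$ ranges over subforests of $T$, including the empty one.

**Lemma 3.2** *Let $T$ be embedded in $I$, and let $F$ attain $\psi_T(t)$ for $t=\eta\theta/10$, with $N$ components. For a standard layer there are a tree $T^+$ embedded in $I^+$ and a number $U\ge0$ such that, with $P=1+N+n(T)/B+\eta U/\theta$,*
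$$\begin{gathered}n(T^+)=O(P),\qquad \psi_{T^+}\le\psi_T,\qquad \mathrm{val}(T^+)\ge\mathrm{val}(T)-O(\theta P),\\ \mathrm{len}(T^+)\le\mathrm{len}(T)-U/2+O(\theta P).\end{gathered}$$

*Proof.* Edges of length zero let us assume that $T$ has maximum degree three. Optimality of $F$ has two consequences.

(a) A subtree disjoint from $F$ has val at most $t$.

(b) If deleting some nodes and edges splits a component of $F$ into $j$ trees, the deleted portion has val at least $-(j-1)t$. In particular, edges of $F$ have length at most $t$.

Delete every component of $T-V(F)$ that is attached by exactly one edge. This does not lower val, since otherwise it could be added to $F$. Only $O(N)$ nodes of $F$ now meet edges outside $F$; mark them.

Mark $O(1+n(T)/B+\eta\,\mathrm{len}(F)/\theta)$ further nodes greedily from the leaves, and then the branch nodes of the subtree spanning the marks. We can thereby cut $T$ at the marks into *chunks*, each with one or two marks and fewer than $B$ nodes of positive prize. Each chunk lies either outside $F$, or inside $F$ with length at most $\theta/\eta$. The val of a chunk excludes the prizes of its marks.

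*Chunks outside $F$.* Delete such a chunk if it has one mark, losing at most $t$ by (a). Otherwise it is a path between its marks with pendant subtrees. Delete each pendant subtree of prize above $\theta/4$. By (a), this loses at most $t$, which is $O(\eta)$ times the deleted length.

Let $Q$ be what remains. Cut it along the path into $j\le1+2\pi(Q)/\theta$ consecutive cells, each of prize at most $\theta$ and, except for the last, at least $\theta/2$. Each cell claims the prizes of its nodes, up to its cost. By (a), its weight is at most $(t-\mathrm{val})/\alpha$, where val is that of the cell. The cells form a gadget, so we may replace $Q$ by an edge of length $(jt-\mathrm{val}(Q))/\alpha+3\omega$.

*Chunks inside $F$.* We claim that the images of any two nodes of such a chunk $Q$ satisfy $g\le6\theta=\omega/2$. Consider the path between them and the subtrees of $F$ hanging from its interior. Call such a subtree *large* if it contains a mark or is longer than $\theta/4$. At most $4/\eta+2$ are large.

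Cut the path, with its other subtrees, into at most $2/\eta+2$ cells of length at most $\theta$, with claims as before. By (b), a cell from which $j$ large subtrees hang has weight at most $(1+j)t$. The weights total at most $10t/\eta=\theta$, proving the claim.

Replace $Q$ by a node of prize $(\mathrm{val}(Q)-4\omega)^+$, joined to the marks of $Q$ by edges of length $3\omega$. If this prize is positive, the images of the nodes contributing to $\pi(Q)$ form a rich piece, and we map the new node to its territory. Otherwise we map it to the image of a mark. Also lower the prize of each mark by $4\omega$, stopping at zero.

The result is $T^+$. To check its prizes, consider the rich pieces obtained from chunks and marks, and keep each vertex in only one of them. This gives a packing in each territory $Z$, so $Z$ receives at most $\Pi(Z)$.

Any subforest of $T^+$ expands to a subforest of $T$ with no smaller val and no more components. For this, discard isolated nodes of prize zero and restore whole chunks, noting that $\mathrm{val}(Q)\ge-t$ inside $F$ by (b). Thus $\psi_{T^+}\le\psi_T$.

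Finally, let $U$ be the sum of $\mathrm{len}(F)$, the lengths of the deleted subtrees of prize above $\theta/4$, and the prizes of the outside chunks that became edges. There are $O(P)$ chunks and marks, and the remaining bounds follow by summing over them. ■

## 4 Walking Between Two Solutions

A *step* consists of two solutions $S$ and $S+e$, where the edge $e$ meets $S$. Its *value* is $\pi(V(S))-c(S)-c(e)$. A *walk* is a sequence of solutions in which neighbors form a step, in either order. Its value is the least value of its steps. All walks below are found in polynomial time.

**Lemma 4.1** *If $(P,P+e)$ is a step of value $v$ in $\hat I$, then any realizations $L$ of $P$ and $L'$ of $P+e$ are connected by a walk in $I$ of value at least $v-C\theta$.*

*Proof.* Call parts and cells *elements*. Order the elements of $L'$ so that each meets an earlier one, beginning with a part that meets $V(P)$. Let $Q_i$ be the union of the first $i$. Fix a spanning tree on the elements of $L$ in which adjacent elements intersect, rooted at a part inside $Q_1$.

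From each part of $P$, follow this tree towards the root, up to and including the first element that meets $Q_i$. Let $L_i$ consist of $Q_i$ and all elements so visited. Then $L_i$ is connected and contains all parts of $P$. The visited set shrinks as $i$ grows, and the last $L_i$ is $L'$.

Let $P$ have $m$ gadget edges. Void the void cells of $L$ and $L'$, and the at most $m+1$ visited cells that meet $Q_i$. The remaining claims are compatible, and at most $5m+C$ cells are void. Each gadget has paid $5\theta$. So $V(P)$ and these claims certify that $L_i$ has value at least $v-C\theta$.

Put $L_0=L$. To pass from $L_i$ to $L_{i+1}$, add the next element edge by edge. Then remove the elements no longer needed, deepest first and edge by edge. This preserves connectivity. Voiding the new cell and the partly removed cell preserves the bound. ■

We use two operations on drafts.

*Relinking.* Two sets of links that connect the same graph can be turned into one another by spanning tree exchanges. This never uses more than one link beyond the size of the larger set.

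*Growing.* The missing groups of a finished cover can be added one at a time, each after one link to what is already present. We add the blocks of a group in a connected order. Every set of blocks has non-negative profit, so each completed group pays for its link. The value therefore never falls by more than $C\theta$.

**Lemma 4.2** *If $(S,S+e)$ is a step of value $v$ in $I^+$, then any drafts of $S$ and $S+e$ are connected by a walk in $\hat I$ of value at least $v-C\theta$.*

*Proof.* Add the gadget edge of $e$ and at most two links at its ends; $c(e)$ pays for these. If $e$ reaches a new territory, grow its cover. Then relink. ■

**Lemma 4.3** *Let $I\preceq I'$ be simple. Take an old layer on $I$ and a new layer on $I'$ whose family includes the images of the old family. Suppose that each new territory contains at most $B$ old ones. Let $S$ be a solution of $I^+$ of value $v$. With high probability we can find a walk in $\hat{I'}$, of value at least $v-C\theta$, from the image of any old draft of $S$ to any new draft of the image of $S$.*

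*Proof.* Treat the new territories $Z$ in the image of $S$ one at a time. Let $\Pi_0\le\Pi(Z)$ be the total $\Pi$ of the old territories in $Z$. Take the union of their covers, finish it, and grow whatever is missing. The resulting cover has profit at least $\Pi_0$. We transform it into the new cover of $Z$ through finished covers.

Two finished covers differing in $d$ blocks can be exchanged at a temporary loss of $Cd\theta$ against the smaller of their profits. To do this, add the incoming blocks with one link each. Then relink so that each outgoing block hangs by its own link, and remove those blocks.

If the purchases of a schedule change in $d$ blocks, we discard the finishing blocks that now conflict and finish again. Each added block contains a freed vertex, so at most $Cd$ blocks change. These two facts fix $C_1$ in Lemma 3.1.

We can also pass between two finishings of the same purchases. Insert the target's blocks one at a time, discarding conflicts and finishing again. Each insertion changes at most $C$ blocks.

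Now join each old schedule to a fresh one for the same packing. The fresh schedules together form a schedule for the union of the old packings. Join this to a fresh schedule for the new packing, and join that to the accepted new schedule. All joins succeed with probability at least $1/2$, and we repeat until they do.

In the middle join, each ring uses the tree and capped prizes of its own layer. An identified vertex needs a convention. Old rings see its preimages separately. New rings see it as covered once any preimage is owned, and they own all its preimages at once. Pieces containing it have total rate at most $B+1$, so ignoring their profit weakens (8) by at most $C\theta$. Thus Lemma 3.1 still applies.

Every finished cover along the way collects its capped profit plus at least $\sum_{u\in Z}(\pi'_u-4\omega)^+-C\theta$. This sum is at least the corresponding sum for the old territories. By (7) and Lemma 3.1, the profit stays at least $\Pi_0-C\theta$, even after the temporary losses.

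At the end, $Z$ has its new cover, of profit at least $\Pi_0$. Losses therefore do not accumulate across territories. A final relinking completes the walk. ■

## 5 The 1.352-Approximation Algorithm

### 5.1 Assumptions

We make three preparations. The constant $\gamma>0$ below depends only on $\epsilon$ and is chosen last.

First, run the 5-approximation of [5] to obtain $\Omega$ with $OPT\le\Omega\le5\,OPT$. We may assume $OPT>0$. Fix an optimal tree $T^*$ with exactly $k$ terminals.

Second, let $\rho=\gamma\epsilon^22^{-M}\Omega/10$. Delete edges costing more than $\Omega$, and subdivide the others with non-terminals into edges of cost at most $\rho/2$. Guess a constant-size set $A\ni r$ of vertices along an Euler tour of $T^*$, such that consecutive ones are within distance $\rho$ and every vertex of $T^*$ is within $\rho$ of $A$. Pass to the metric closure and delete all vertices farther than $\rho$ from $A$. Let $n$ be the number of vertices left.

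Third, guess the least positive integer $\Delta$ such that no tree containing $r$ and $k+\Delta$ terminals costs at most $4\,OPT$.

Our multipliers $\mu$ form a geometric grid of ratio $1+\epsilon$, from $\mu_{\min}=\epsilon\Delta/\Omega$ to the first value $\mu_{\max}\ge5\Delta/(\epsilon\Omega)$. Put $\Theta=\gamma\mu_{\min}\Omega$.

The instance $I(\mu)$ gives prize 1 to each terminal, and an additional $H=n+10\mu_{\max}\Omega+200\Theta$ to each vertex of $A$. It has an edge of cost $\mu''c_{uv}$ for every pair $u,v$ and every grid value $\mu''\ge\mu$. Hence $I(\mu)\preceq I(\mu')$ when $\mu\ge\mu'$.

Put $Q=k+H|A|$. Call a solution *high* if its prize is at least $Q$, and *low* otherwise. A high solution contains $A$ and at least $k$ terminals, so it is feasible.

### 5.2 The run for one multiplier

Let $L$ be least with $2^{(L-1)M}\ge n$. For $0\le j<L$, guess a scale
$$\theta_j\in\{\Theta\,2^{(j-L)M+i}:1\le i\le M\}.$$
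There are only polynomially many sequences of scales. A *standard run* builds standard layers at these scales, passing from level 0 to level $L$.

Let $\Gamma=60\theta_{L-1}$. Each layer raises the cost of an edge by at most $29\theta_j$, and $\mu_{\max}\rho\le\theta_{L-1}$. So at level $L$, edges of cost at most $\Gamma$ connect the images of $A$ and join every other vertex to one of them. These images have prize above $\Gamma$.

The run takes a tree of such edges on all vertices of prize above $\Gamma$, and lifts it to the level at which the run began. The result has value at least
$$\Phi=\sum_v(\pi_v-\Gamma)^+,$$
where the sum is over level $L$. Regard $\Phi$ as a function of the starting instance. By (9), it is monotone under $\preceq$.

To keep sizes polynomial, any solution with more than $n$ edges is replaced by a spanning tree before it is lifted.

**Lemma 5.1** *For some sequence of scales, $\Phi(I(\mu))\ge Q-\mu\beta\,OPT$ for every grid value $\mu$, where $\beta=\alpha+O(\epsilon)$.*

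*Proof.* For each $\mu$, let $T_0$ be $T^*$ with the prizes of $I(\mu)$ and lengths scaled by $\mu$. Obtain $T_{j+1}$ from $T_j$ by Lemma 3.2, with parameters $N_j,U_j,P_j$. Choose $\theta_j$ to minimize the sum of $\theta_jN_j$ over all $\mu$.

Sums below range over all $j$ and $\mu$. Put $\mathcal E=\sum\theta_jP_j$. Let $\mathcal L=O(\mu_{\min}OPT/\epsilon^3)$ be the total length of the trees $T_0$, and let $G$ be the number of grid values.

An optimal forest at $t$ with $N$ components satisfies $tN\le2(\psi(t/2)-\psi(t))$. Average this over the $M$ candidates for $\theta_j$, and telescope over $j$ using $\psi_{T_{j+1}}\le\psi_{T_j}$. The remaining terms are bounded by $\psi_{T_0}\le\pi(T_0)$ and $\psi_{T_L}(t)\ge\mathrm{val}(T_L)-t$. We obtain
$$\sum\theta_jN_j=O\!\left(\frac{\mathcal L+\mathcal E+G\Theta}{\eta M}\right).$$

Since $\theta_j\le4^M\theta_{j-1}$ and $\theta_0\le\Theta/n$, we have $\sum\theta_j\,n(T_j)/B=O(\eta\mathcal E+G\Theta)$. The length bound of Lemma 3.2 gives $\sum U_j=O(\mathcal L+\mathcal E)$. Also $\sum\theta_j=O(G\Theta)$. Together these give
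$$\mathcal E=O(\eta\mathcal L+\eta\mathcal E+G\Theta).$$
Hence $\mathcal E=O(\epsilon\mu_{\min}OPT)$ when $\epsilon$ and $\gamma$ are small. Finally, for each $\mu$,
$$\Phi\ge\mathrm{val}(T_L)-\Gamma\,n(T_L)\ge Q-\alpha\mu\,OPT-O(\mathcal E).\qquad■$$

Fix these scales. By the choice of $H$, each output $S$ contains $A$. If $S$ has $k(S)$ terminals, then in the original costs
$$c(S)\le\beta\,OPT+(k(S)-k)/\mu. \tag{10}$$

**Lemma 5.2** *If the output for $\mu_{\min}$ is low, or the output for $\mu_{\max}$ is high, we can find a feasible tree of cost $(\beta+O(\epsilon))\,OPT$.*

*Proof.* Suppose the output $S$ for $\mu_{\min}$ has $k-d$ terminals, with $d\ge1$. By (10), $c(S)\le\beta\,OPT$ and $d\le\beta\epsilon\Delta$. The algorithm of [5] finds a tree with $k+\Delta-1$ terminals and cost at most $20\,OPT$. At least $\Delta$ of these terminals are outside $S$. Some stretch of its Euler tour contains $d$ of them and costs at most $40\,OPT\cdot d/\Delta$. Attach this stretch to $A$ at cost at most $\rho$.

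Suppose the output $S$ for $\mu_{\max}$ has $k+d$ terminals, with $d\ge0$. By (10), $c(S)\le(\beta+\epsilon d/\Delta)\,OPT$, which suffices if $d\le\Delta$. If $d>\Delta$, some stretch of an Euler tour of $S$ contains $\Delta$ terminals outside $T^*$ and costs at most $2c(S)\Delta/d\le2(\beta+\epsilon)\,OPT$. Attaching it to $T^*$ gives a tree with $k+\Delta$ terminals and cost below $4\,OPT$. This contradicts the choice of $\Delta$. ■

### 5.3 Combining two runs

If Lemma 5.2 does not apply, there are adjacent grid values $\mu>\mu'$ whose outputs are low and high, respectively. Put $V=\Phi(I(\mu))$.

A solution or draft at a higher level, together with a chosen sequence of lifts to level 0, inherits the type of the result. Call two of them *opposite* if one is low and the other is high. Given a walk with opposite ends, we can lift its interior members and find a step with opposite ends.

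**Lemma 5.3** *With high probability we can find, in polynomial time, a step in $I(\mu')$ with opposite ends and value at least $V-C\Theta$.*

*Proof.* We first ascend through the levels, maintaining the following at level $j$:

- fixed layers leading from $I(\mu')$ to a level-$j$ instance $I'$;
- a simple relation $I\preceq I'$ with $\Phi(I)\ge V$;
- outputs of standard runs from $I$ and from $I'$ that are opposite when lifted through the fixed layers.

This holds at level 0.

Suppose $j<L$. Let $\mathcal M_{-1}$ be the first layer of the run from $I$. Construct layers $\mathcal M_0,\dots,\mathcal M_p$ on $I'$, starting with the images of the family of $\mathcal M_{-1}$ and adding one rich piece at a time. Take $\mathcal M_p$ to be the first layer of the run from $I'$.

By (9), the resulting instances $I^+_{-1}\preceq\dots\preceq I^+_p$ all have $\Phi\ge V$, and consecutive relations are simple. Let $S_i$ be the output of a standard run from $I_i^+$, using the given runs at the two ends. Consider the sequence
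$$(S_{-1},\mathcal M_{-1}),\ (S_{-1},\mathcal M_0),\ (S_0,\mathcal M_0),\ (S_0,\mathcal M_1),\ \dots,\ (S_p,\mathcal M_p).$$
Lift each solution through the layer paired with it, and then to level 0, keeping the given lifts at the ends. Some two consecutive pairs are opposite.

If they have the same layer, fix that layer. The invariant then holds at level $j+1$.

If they have the same solution, Lemma 4.3 connects their drafts. We select a step with opposite ends on that walk and apply Lemma 4.1. This yields a step in $I'$ with opposite ends and value at least $V-C\theta_j$, and the ascent stops. Here the image of a realization in $I$ is a realization in $I'$, once we void the at most $B^2$ further cells that claim the identified vertex.

If the ascent reaches level $L$, the two outputs consist of edges of cost at most $\Gamma$. The image of the first has at most $B$ more edges than vertices. Add the missing vertices of the second, each by an edge to an image of $A$, and then make spanning tree exchanges. This walk has value at least $V-O(B\Gamma)$ and contains a step with opposite ends.

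We now descend through the fixed layers. Consider a step with opposite ends at level $i+1$. If its ends were reduced to spanning trees before lifting, first connect the reduced ends by exchanges within the larger solution, using at most $n$ edges at a time. This gives a step with opposite ends and no smaller value that needs no reduction.

Apply Lemma 4.2 and select a step with opposite ends. Then apply Lemma 4.1 and select again. We obtain such a step at level $i$, at a loss of $C\theta_i$. The losses sum to at most $C\Theta$.

There are $O(\log n)$ levels. At each we perform polynomially many runs and lifts on solutions of polynomial size. ■

*Proof of Theorem 1.1.* Let $(S,S+e)$ be the step from Lemma 5.3. Necessarily $S$ is low and $S+e$ is high, so $S+e$ is feasible. In the original costs,
$$Q-\mu'c(S+e)\ \ge\ \pi(V(S))-\mu'c(S+e)\ \ge\ Q-\mu\beta\,OPT-C\Theta.$$
Choose $\gamma$ so that $C\Theta\le\epsilon\mu_{\min}OPT$. Then
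$$c(S+e)\le(1+\epsilon)(\beta+\epsilon)\,OPT=(\alpha+O(\epsilon))\,OPT.$$
Since $\alpha<1.352$, a small enough fixed $\epsilon$ gives the stated ratio, both here and in Lemma 5.2.

We try all guesses, abandoning any attempt that fails or exceeds its polynomial time bound. We return the cheapest feasible tree found, including the initial 5-approximation, mapped back to the input graph. Sampling with polynomially many bits of precision and repeating each test polynomially often makes the total failure probability inverse polynomial. ■

## 6 Extensions

Trying every root gives the same guarantee for the unrooted problems. For the $k$-MST problem, deleting leaves gives a tree on exactly $k$ vertices.

The guarantee also holds for a quota on polynomially bounded non-negative integer vertex weights. Represent a weight $w$ by $w$ terminal leaves attached at cost zero.

Sections 3 to 5 use Section 2 only through Theorem 2.1. A proof of that theorem with a smaller constant $\alpha\ge1$ would therefore give an $(\alpha+\epsilon)$-approximation for all these problems.

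## 7 Conclusion

We have obtained a guarantee of 1.352 for the $k$-MST and $k$-Steiner tree problems. The Lagrangean step, which costs a constant factor in [5] and [10], here costs only $1+\epsilon$.

Our guarantee does not reach the 1.288 known for the Steiner tree problem [14], and we do not know the best constant in Theorem 2.1. The algorithm is also randomized and far from practical, and it is compared with the integral optimum rather than with a single linear program. Removing any of these limitations would be of interest.
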